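# A Short Proof of Consensus in Balanced Directed Moving Neighborhood Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Shang's consensus theorem for agents that walk independently on a finite, strongly connected, aperiodic digraph and form fresh random links when they meet. If the communication graphs are balanced and the step size is below the usual threshold, all states converge almost surely to the initial average. The proof replaces the variance by the sum of the pairwise distances between states. By the triangle inequality, this sum drops at each step by at least a fixed multiple of the distance the states move. Hence every state converges, and agents that are linked infinitely often have the same limit.

## 1. Introduction

In a consensus problem, agents repeatedly average their values with those of their neighbors, and one asks whether the values approach a common limit. In a moving neighborhood network the agents are random walkers that communicate only when they share a node. The communication graph is then typically disconnected, and it is correlated in time. Shang [10] stated an almost sure consensus theorem for such networks with weighted, directed, balanced and unreliable links. His argument estimates the expected drift of the variance, using Laplacian spectra, ergodic limits, a mixing bound, Schur products and a stochastic stability theorem.

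Several general theories also apply to problems of this kind. Matei, Baras and Somarakis [7] treat doubly stochastic updates with Markovian switching through jump linear systems. Touri and Nedić [11] use absolute probability processes and time-varying Lyapunov functions. Hendrickx and Tsitsiklis [4] prove deterministic convergence theorems for cut-balanced systems and observe that such theorems apply to random systems path by path. Their continuous-time proof sorts the states and follows weighted partial sums of the sorted values, as does the discrete-time proof of Bolouki and Malhamé [1]. The most elementary route we know is the classical one through scrambling matrices; see e.g. [6]. One finds time windows in which enough links occur together, bounds entries of the matrix product over such a window from below, and deduces that the range of the states contracts. Several of these methods also cover unbalanced systems, which we do not consider.

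This note proves Shang's theorem from a single one-step inequality (Lemma 1), whose proof is to split one double sum into its diagonal and off-diagonal parts. We do not sort states, examine cuts, multiply update matrices, or use eigenvalues or martingales. Nor do different links have to be coordinated in time. The only probabilistic input is that each link, taken separately, appears infinitely often. The only result quoted is that an irreducible aperiodic stochastic matrix has a positive power.

The ingredients have precedents. Our Lyapunov function is Gini's mean difference, up to normalization. We recall its use for gossip between two agents from Liu, Mou, Morse, Anderson and Yu [5], and Cao [2] proves its monotonicity for mean-field pairwise averaging. Lemma 1 is a first-power counterpart of the variance identity of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [8, Lemma 1]. The series it controls is a weighted form of Chazelle's total 1-energy [3]. The continuous-time version of that series is used to identify limits in [4, Theorem 1(b)], after convergence has been established by sorting. Our contribution is to bound the series directly for simultaneous directed updates, so that convergence and agreement both follow at once.

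Section 2 describes the model. Section 3 states two lemmas and the theorem, and Section 4 proves them.

## 2. Problem setup

Let $\bar G$ be a digraph on the nodes $1,\dots,m$, possibly with loops. Its weights satisfy $w_{kl}>0$ if $(k,l)$ is an arc and $w_{kl}=0$ otherwise.

**Assumption 1.** $\bar G$ is strongly connected, and its cycle lengths have greatest common divisor 1.

Agents $v_1,\dots,v_n$, with $n\ge2$, start from arbitrary nodes. Each time step has two stages. First, given all earlier positions and links, the agents move independently according to the transition matrix $Q=(q_{kl})$, where $q_{kl}=w_{kl}/\sum_h w_{kh}$. Then the set $E(t)$ of links is drawn. Given the past and the new positions, the arc $(v_i,v_j)$, $i\neq j$, belongs to $E(t)$ with probability $p_{ij}\in(0,1]$ if the two agents share a node, and is absent otherwise. The arcs drawn at one instant may depend on each other in any way.

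Fix weights $b_{ij}>0$ for $i\ne j$. Put $a_{ij}(t)=b_{ij}$ if $(v_i,v_j)\in E(t)$, and $a_{ij}(t)=0$ otherwise; in particular $a_{ii}(t)=0$. The states $X_i(t)\in\mathbb R$ evolve by

$$X_i(t+1)=X_i(t)+\varepsilon\sum_{j=1}^n a_{ij}(t)\big(X_j(t)-X_i(t)\big),\qquad t=0,1,2,\dots, \tag{1}$$

where $0<\varepsilon<1/\triangle$ and $\triangle:=\max_i\sum_{j\ne i}b_{ij}$.

**Assumption 2.** The communication graphs are balanced: $\sum_j a_{ij}(t)=\sum_j a_{ji}(t)$ for all $i$ and $t$.

**Remark 1.** These are the hypotheses of [10]. We have made explicit that links are drawn afresh at each instant, which is implicit in the conditional expectations computed there. Some condition across time is necessary. For example, take $m=1$, $n=2$ and $b_{12}=b_{21}$, and let one fair coin decide whether both arcs are always present or always absent. Then with probability $1/2$ the states never change. Remark 2 below allows dependence across time.

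## 3. Preliminaries and main result

Write (1) as $X(t+1)=F(t)X(t)$, where $F(t)$ has entries

$$f_{ij}(t)=\varepsilon a_{ij}(t)\quad(i\ne j),\qquad f_{ii}(t)=1-\varepsilon\sum_j a_{ij}(t)\ \ge\ 1-\varepsilon\triangle>0 .$$

These entries are nonnegative and each row sums to 1. By Assumption 2 each column also sums to 1, so $F(t)$ is doubly stochastic.

For $x\in\mathbb R^n$ define

$$S(x):=\sum_{i,j=1}^n|x_i-x_j| .$$

**Lemma 1.** *Let $F=(f_{ij})$ be a doubly stochastic matrix with $f_{ii}\ge\delta$ for all $i$. Then for every $x\in\mathbb R^n$,*

$$\delta\sum_{i,j}f_{ij}\,|x_i-x_j|\ \le\ S(x)-S(Fx).$$

**Lemma 2.** *Under Assumption 1, almost surely every arc $(v_i,v_j)$ with $i\ne j$ belongs to $E(t)$ for infinitely many $t$.*

The following is Theorem 1 of [10], together with the value of the limit noted in Remark 3 there. The bound (2) is a by-product of our proof.

**Theorem 1.** *In the model of Section 2, suppose that Assumptions 1 and 2 hold and $0<\varepsilon<1/\triangle$. Then for every initial state, almost surely,*

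$$\lim_{t\to\infty}X_i(t)=\frac1n\sum_{j=1}^nX_j(0)\qquad\text{for } 1\le i\le n,$$

*and*

$$\sum_{t=0}^\infty\sum_{i=1}^n|X_i(t+1)-X_i(t)|\ \le\ \frac{S(X(0))}{1-\varepsilon\triangle}. \tag{2}$$

## 4. Proofs

**Proof of Lemma 1.** Put

$$c_{ij}:=\sum_{k,l}f_{ik}f_{jl}\,|x_k-x_l| .$$

The rows of $F$ sum to 1, so $(Fx)_i-(Fx)_j=\sum_{k,l}f_{ik}f_{jl}(x_k-x_l)$. The triangle inequality therefore gives $c_{ij}\ge|(Fx)_i-(Fx)_j|$. On the diagonal we instead keep only the terms with $k=i$, which gives $c_{ii}\ge\delta\sum_l f_{il}|x_i-x_l|$. Since the columns of $F$ sum to 1,

$$S(x)=\sum_{i,j}c_{ij}=\sum_{i\ne j}c_{ij}+\sum_i c_{ii}\ \ge\ S(Fx)+\delta\sum_{i,l}f_{il}\,|x_i-x_l| .\qquad\square$$

**Proof of Lemma 2.** By Assumption 1 the matrix $Q$ is irreducible and aperiodic. Hence there are $r\ge1$ and $q>0$ such that every entry of $Q^r$ is at least $q$ [9, Chapter 1]. Fix $i\neq j$. Given the history up to time $t$, both agents are at node 1 at time $t+r$ with probability at least $q^2$, so $(v_i,v_j)\in E(t+r)$ with probability at least $q^2p_{ij}$. By successive conditioning, the arc is absent at all the times $s+r,\dots,s+kr$ with probability at most $(1-q^2p_{ij})^k$. Letting $k\to\infty$, we see that it almost surely appears after time $s$. There are only countably many triples $(s,i,j)$, so the lemma follows. $\square$

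**Proof of Theorem 1.** Apply Lemma 1 with $F=F(t)$, $x=X(t)$ and $\delta=1-\varepsilon\triangle$, and sum over $t$. The right side telescopes and $S\ge0$, so

$$\sum_{t=0}^\infty\sum_{i,j}\varepsilon\,a_{ij}(t)\,|X_i(t)-X_j(t)|\ \le\ \frac{S(X(0))}{1-\varepsilon\triangle}. \tag{3}$$

By (1), this implies (2). Thus each $X_i(t)$ has absolutely summable increments and converges to a limit $X_i^*$.

Let $i\ne j$. The terms of the series (3) tend to 0, and by Lemma 2, almost surely $a_{ij}(t)=b_{ij}>0$ for infinitely many $t$. Passing to the limit along these times gives $X_i^*=X_j^*$. Finally, $\sum_iX_i(t)$ is constant because the columns of $F(t)$ sum to 1. The common limit is therefore the initial average. $\square$

**Remark 2.** Randomness enters only through Lemma 2, so dependence across time is easy to accommodate. Let $\{\sigma_{ij}(t)\}$ be any family of $\{0,1\}$-valued selections that is independent of the walks. Let $(v_i,v_j)\in E(t)$ exactly when $\sigma_{ij}(t)=1$ and the two agents share a node. Under the remaining hypotheses, Theorem 1 still holds provided that, almost surely, each arc is selected infinitely often.

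To see this, condition on the selections. Given $s$ and $i\neq j$, choose times $t_1,t_2,\dots$ with $\sigma_{ij}(t_k)=1$, $t_1\ge s+r$ and $t_{k+1}\ge t_k+r$. For $u\ge r$, every entry of $Q^u=Q^{u-r}Q^r$ is at least $q$. So the two agents are apart at all of $t_1,\dots,t_k$ with probability at most $(1-q^2)^k$, and Lemma 2 follows as before.

**Remark 3.** The proof also covers the time-dependent parameters of [10, Remark 1]. Suppose that Assumptions 1 and 2 hold and that $p_{ij}(t)\to p_{ij}$ and $b_{ij}(t)\to b_{ij}$, where the limits are positive for $i\neq j$ and satisfy $\varepsilon\triangle<1$. From some time $t_0$ on, the numbers $p_{ij}(t)$ and $b_{ij}(t)$ for $i\ne j$, and the numbers $f_{ii}(t)$, are bounded below by a positive constant. The argument started at $t_0$ gives almost sure consensus. The limit is again the initial average, since $\sum_iX_i(t)$ is also conserved before $t_0$.
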